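# A short proof that the median of Gaussian scores finds an approximate nearest neighbor

Claude

*Autonomous unpublished manuscript*

**Categories and Subject Descriptors:** E.1 [**Data structures**]; G.3 [**Probability and statistics**].

**Keywords:** Approximate nearest neighbor, random projection, median, odds.

In this note, we give a short, self-contained proof of the theorem with which Andoni, Fagin, Kumar, Pătraşcu and Sivakumar [1] repaired the rank aggregation method of [3]. With the algorithm recalled in Fig. 1, Theorem 2.1 of [1] says the following:

> *Fix a set $D$ of $n$ points in $\mathbb{R}^d$, a query $q \in \mathbb{R}^d$, and $0<\epsilon\le 1$. For a suitable $k=O(\epsilon^{-2}\log n)$, with probability at least $1-1/n$, the output $z$ satisfies $\|z-q\|_2\le(1+\epsilon)\min_{p\in D}\|p-q\|_2$.*

An upper bound on $\epsilon$ is implicit in [1], whose last inequality uses $\epsilon<1$. Our proof gives an explicit failure probability for every $\epsilon>0$ and every $k$, and the statement above follows with $k=\lceil 144\,\epsilon^{-2}\ln n\rceil$.

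The proof in [1] has three stages. It quotes a lemma of Indyk [5] on sample medians, inverts the error function near $1/2$ to estimate every distance from both sides, and compares the estimates. Two related analyses can be adapted to the same theorem. Li [8, Lemma 3] gives Chernoff bounds for sample quantiles of stable projections. Huang et al. [4] count the projections on which a point falls in a window around the query, and apply Hoeffding's inequality. Both leave bounds in terms of the normal distribution function, which must still be estimated to obtain the dependence on $\epsilon$.

Our proof makes no such estimate and quotes no concentration theorem. We work with *odds* in place of probabilities: widening a window around the query by a factor $a$ multiplies the odds of landing in it by at least $a$. One application of Markov's inequality, with the same $a$ as base, then finishes the argument.

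The ingredients have precedents. Counting against a single threshold is as in [4], and the use of Markov's inequality is Chernoff's method [2]. The inequality on odds is a special case of a fact from reliability theory, namely that an increasing hazard rate implies convex odds; see Lando, Arab and Oliveira [6] and [7, Section 2]. Our contribution is to notice that this inequality, which has a one-formula proof for the Gaussian, is all that the theorem needs. Below, we first prove the inequality and then the theorem.

---

**Preprocessing.** Draw independent standard Gaussian vectors $r_1,\dots,r_k\in\mathbb{R}^d$. For each $i$, sort $D$ by $p\cdot r_i$.

**Query.** Given $q$, put $score_i(p)=(p-q)\cdot r_i$ and $medscore(p)=median_{i\in[k]}\,|score_i(p)|$. Output a point of $D$ with the smallest $medscore$.

**Figure 1:** The algorithm of [1]. A median of $k$ numbers is any $m$ such that at least $k/2$ of them are $\le m$ and at least $k/2$ are $\ge m$. Ties are broken arbitrarily.

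---

## 1. AN INEQUALITY FOR ODDS

Let $g$ be distributed as $N(0,1)$, and let $\mu>0$ be the median of $|g|$. We never need the value of $\mu$.

**Lemma 1.1.** *For every $a\ge1$, both $\Pr[|g|\ge a\mu]$ and $\Pr[|g|\le \mu/a]$ are at most $\frac1{1+a}$.*

**Proof.** For $t>0$, consider the odds

$$R(t)=\frac{\Pr[|g|\le t]}{\Pr[|g|\ge t]}=\frac{\int_0^t e^{-u^2/2}\,du}{\int_t^\infty e^{-u^2/2}\,du}=t\cdot\frac{\int_0^1 e^{t^2(1-x^2)/2}\,dx}{\int_0^\infty e^{-ty-y^2/2}\,dy}.$$

Here we substituted $u=tx$ above and $u=t+y$ below, and multiplied both integrals by $e^{t^2/2}$. In the last fraction, the numerator increases with $t$ and the denominator decreases. So $R(t)/t$ is increasing. Since $R(\mu)=1$, we get $R(a\mu)\ge a$ and $R(\mu/a)\le 1/a$. Thus each of the two events has odds at most $1/a$, that is, probability at most $\frac1{1+a}$. □

## 2. A NEW PROOF

**Theorem 2.1.** *Fix a set $D$ of $n$ points in $\mathbb{R}^d$, a query $q$, $\epsilon>0$ and $k\ge1$, and let $a=\sqrt{1+\epsilon}$. The algorithm of Fig. 1 fails to return a $1+\epsilon$ nearest neighbor of $q$ with probability at most*

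$$n\left(\frac{2\sqrt a}{1+a}\right)^{k}. \tag{1}$$

*This is at most $1/n$ when $k\ge16(1+2/\epsilon)^2\ln n$. In particular, for $\epsilon\le1$ it suffices that $k\ge144\,\epsilon^{-2}\ln n$.*

**Proof.** Let $p^*$ be a nearest neighbor of $q$, let $\Delta=\|p^*-q\|_2$, and set the threshold $\tau=a\mu\Delta$. Call $p\in D$ *far* if $\|p-q\|_2>a^2\Delta$. Say that projection $i$ *errs* on $p^*$ if $|score_i(p^*)|>\tau$, and that it errs on a far point $p$ if $|score_i(p)|\le\tau$.

We can write $score_i(p)=\|p-q\|_2\cdot g$ with $g$ standard Gaussian. An error on $p^*$ then forces $|g|>a\mu$, and an error on a far point forces $|g|\le\mu/a$. (This includes the case $\Delta=0$.) By Lemma 1.1, each error has probability at most $\frac1{1+a}$.

Fix one of these points, and let $N$ be the number of projections that err on it. The projections are independent, so Markov's inequality gives

$$\Pr[N\ge k/2]\le\frac{\mathbb{E}[a^N]}{a^{k/2}}\le\frac{\left(1+\frac{a-1}{1+a}\right)^k}{a^{k/2}}=\left(\frac{2\sqrt a}{1+a}\right)^k.$$

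By the union bound, except with probability at most (1), each of these points has fewer than $k/2$ errors. In that case $medscore(p^*)\le\tau<medscore(p)$ for every far $p$, so the output is not far.

It remains to check the value of $k$. Since $(1+a)^2\le2(1+a^2)=4+2\epsilon$, we have

$$\left(\frac{2\sqrt a}{1+a}\right)^2=1-\left(\frac{\epsilon}{(1+a)^2}\right)^2\le\exp\left(-\frac{1}{4(1+2/\epsilon)^2}\right).$$

Hence (1) is at most $n\cdot n^{-2}$ when $k\ge16(1+2/\epsilon)^2\ln n$. □

We close with two remarks on large $\epsilon$, neither of which is needed above. First, if $1+\epsilon\ge256$, then $\frac{2\sqrt a}{1+a}\le2(1+\epsilon)^{-1/4}\le(1+\epsilon)^{-1/8}$. So (1) shows that $k\ge16\ln n/\ln(1+\epsilon)$ suffices in this range.

Second, this order of growth cannot be improved for the algorithm of Fig. 1 when the dimension is unrestricted. Let $n\ge2$ and $q=0$, and let $D\subset\mathbb{R}^n$ consist of $e_1$ and the far points $(2+\epsilon)e_j$ for $2\le j\le n$. All $nk$ scores are then independent. With probability $2^{-k}$, all absolute scores of $e_1$ exceed $\mu$. Because the density of $|g|$ is decreasing, each far point has all its absolute scores below $\mu$ with probability at least $(4+2\epsilon)^{-k}$.

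Suppose that $(4+2\epsilon)^k\le n-1$. Then some far point has all its absolute scores below $\mu$ with probability at least $1-1/e>1/2$. Also $2^k\le\sqrt{n-1}\le n/2$, so the algorithm fails with probability greater than $1/n$. Therefore $k>\ln(n-1)/\ln(4+2\epsilon)$ is necessary. Taking $\epsilon=\sqrt{\ln n}$ shows that the bound $k=O(\epsilon^{-2}\log n)$ does require an upper bound on $\epsilon$.
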